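# Local Data versus Computation in Federated Equilibrium Learning: A Tight Trade-off Set by the Cumulants of the Personalized Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning with a shared equilibrium layer has so far been analyzed only through stationary points. We determine the computational cost of learning the shared representation itself. The layer is contractive, has $m$ neurons, and uses any nondecreasing 1-Lipschitz activation. Inputs follow an arbitrary common distribution. Each client holds $s$ noisy samples and a linear head, whose coordinates deviate from a common head by independent perturbations with a sub-Gaussian law $\nu$. Let $r$ be the largest even order, at most $s$, at which $\nu$ has a nonzero cumulant. For every fixed $s\ge2$, the worst-case cost is $\exp(\widetilde\Theta(m^{2/r}))$. The upper bound uses polynomially many clients. The lower bound is unconditional for methods that aggregate client statistics, and it extends to all algorithms through a reduction from learning parity with noise. As $s$ grows, a dichotomy appears. Gaussian perturbations remain exponentially hard, whereas every other law permits quasi-polynomial time with $\log m$ samples per client.

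## 1 Introduction

Personalized federated learning (FL) often splits a model into a representation, which all clients share, and a small head, which each client keeps. Le et al. [20] proposed FeDEQ, in which the shared part is one deep equilibrium layer, such as $z=\phi(Bz+Cx+b)$. This layer acts as an infinitely deep network but costs only one layer to transmit. Their experiments indicate that it can be learned from heterogeneous clients and transferred to new ones. Their analysis concerns stationary points, and so leaves the quality of the learned features open.

A learning guarantee faces three obstacles: (1) *feedback*, because every neuron may depend on every other; (2) *unknown heads*, because a label reveals only an unknown mixture of neurons; and (3) *small clients*, none of which can estimate even its own head. The usual remedy for the last two is *diversity*, meaning that the heads have a well-conditioned second moment. Diversity gives efficient algorithms for linear representations [6, 13, 24] and sample bounds for nonlinear ones [25].

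We study the question that remains: *How much computation does a federation need to learn a shared equilibrium representation, and which properties of its clients determine that amount?*

The answer depends on more than diversity. Suppose that the heads are independent coordinatewise perturbations of a common head, with perturbation law $\nu$ and cumulants $\kappa_j$. For clients holding $s\ge 2$ samples, define
$$r(s,\nu)=\max\{j\le s:\ j\text{ even},\ \kappa_j\ne0\}.$$
When all other parameters are polynomial in the width $m$, we prove the following.

| Perturbation law | Samples per client | Worst-case cost |
|---|---|---|
| any | fixed $s\ge2$ | $\exp(\widetilde\Theta(m^{2/r(s,\nu)}))$ |
| Gaussian | $2\le s\le m^{O(1)}$ | $\exp(\widetilde\Theta(m))$ |
| non-Gaussian | $\log m\le s\le m^{O(1)}$ | between $m^{\Omega(\log m/\log\log m)}$ and $m^{O(\log^2m)}$ |

For uniform perturbations, clients with two, four and six samples give exponents $m$, $m^{1/2}$ and $m^{1/3}$. Gaussian perturbations with the same covariance give exponent $m$ in all three cases.

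Our contributions are the following.

- We give an algorithm, *Federated List Decoding* (FeLD), that attains the upper bounds (Theorem 4.6). It covers ReLU, Softplus, tanh and sigmoid layers with polynomially large input weights. It needs no rank or separation condition on the weights.
- We prove the lower bounds unconditionally for every method based on aggregated client statistics (Theorem 5.2). They hold already for $B=0$, so feedback does not change the exponent.
- We reduce learning parity with noise to the same problem, which covers algorithms that see all raw data (Theorem 5.3). For Gaussian heads, the reduction allows unlimited samples per client.
- We show that the Gaussian is the only exceptional sub-Gaussian law. For every other law, the threshold for quasi-polynomial cost is $s=\Theta(\log m/\log\log m)$ (Corollary 4.8 and Remark 5.4).

The worst case is taken over activations. Our lower bounds use one fixed smooth activation, and we do not prove them for ReLU.

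## 2 Related Work

**Personalized federated learning.** Efficient recovery of a shared *linear* representation is well understood [6, 24], including from two samples per client [13]. For nonlinear representations, Tripuraneni et al. [25] bound the error of empirical risk minimization. Collins et al. [7] recover a low-dimensional input subspace by training two-layer networks. Aliakbarpour et al. [1] determine how few samples per task suffice statistically for halfspace heads. Bairaktari et al. [4] give algorithms and hardness results for tasks that share a few input features. Kong et al. [19] use higher moments to accommodate smaller tasks in mixed linear regression. Our client model, with Gaussian perturbations, is the one used to analyze Ditto [21].

**Deep equilibrium learning.** Equilibrium models were introduced by Bai et al. [3], and the condition $\|B\|_\infty<1$ comes from El Ghaoui et al. [14]. Later theory covers expressivity [26] and training in overparameterized regimes [22]. The closest learning result at unrestricted depth is due to Daniely [9]. There, labels form an acyclic hierarchy and every example carries all of them. In our setting, the dependencies can be cyclic and each example carries one noisy mixture.

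**Moment methods and statistical queries.** We build on several known ideas. Cumulants separate independent non-Gaussian sources, as in independent component analysis [8]. The covering lemma in Section 4 is due to Diakonikolas and Kane [11], who used it for latent variable models and for one-hidden-layer networks with Gaussian inputs. Fitting a monotone neuron from its correlations follows GLM-tron [17] and [10]. Our lower bounds use the hardness of parities for statistical queries [18] and small sample spaces with limited independence [2]. Spherical designs serve a related purpose in [12]. Queries on several samples at once are studied in [5, 15].

## 3 Problem Formulation

### 3.1 Equilibrium Representation and Personalized Heads

Fix a nondecreasing 1-Lipschitz activation $\phi$ with $|\phi(0)|\le1$. Fix a sub-Gaussian law $\nu$ with mean zero and variance one. We write $|\cdot|$ for the Euclidean norm and $\|B\|_\infty$ for the largest absolute row sum. The notation $\|\cdot\|$ means the operator norm for matrices and the $L^2(\mathcal D)$ norm for functions. One parameter $N\ge2$ bounds all sizes.

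**Assumption 3.1 (Shared layer).** Inputs follow a distribution $\mathcal D$ on $[-1,1]^d$. The representation $z(x)\in\mathbb R^m$ is the unique solution of
$$z(x)=\phi\big(Bz(x)+Cx+b\big),\qquad \|B\|_\infty\le1-1/N .$$
The numbers $m$ and $d$, and the absolute values of the entries of $C$, $b$ and $z(x)$, are at most $N$.

**Assumption 3.2 (Clients).** Clients are independent. A client has a head $w$ with $w_k=\bar w_k+\sigma_k\xi_k$. Here $\bar w$ and $\sigma_k\ge1/N$ are common to all clients, and the $\xi_k$ are independent with law $\nu$. Given $w$, its samples $(x_1,y_1),\dots,(x_s,y_s)$ are i.i.d., with
$$x\sim\mathcal D,\qquad \mathbb E[y\mid x,w]=\langle w,z(x)\rangle .$$
The noise is otherwise arbitrary, subject to $(\mathbb E|y|^j)^{1/j}\le jN$ for all $j\ge1$.

The learner knows $\phi,\nu,m,d$ and $N$. It *succeeds* if it returns a map $u:[-1,1]^d\to\mathbb R^m$ with
$$\min_{A\in\mathbb R^{m\times m}}\ \mathbb E\,|z(x)-Au(x)|^2\le 1/N. \tag{1}$$
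Linear heads absorb the matrix $A$. Higher accuracy is obtained by increasing $N$.

### 3.2 Aggregation and Cost

A *query* is a function of one client's entire dataset with values in $[-1,1]$. An answer with *tolerance* $\tau$ is any number within $\tau$ of its expectation over clients. This is the statistical query model [18] with a client as the unit. It permits arbitrary computation on a client followed by averaging. The *cost* of a learner that makes $Q$ adaptive queries is $\max(Q,1/\tau)$.

By Hoeffding's inequality, $O(\tau^{-2}\log(2Q))$ fresh clients per round answer all queries with probability $0.99$. Unbounded statistics can also be estimated. If a statistic has second moment at most $G^2$, clipping it at $G^2/\tau$ changes its mean by at most $\tau$.

Our upper bounds also hold for total running time. Real arithmetic and evaluations of $\phi$ have unit cost, and eigendecompositions have polynomial cost.

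## 4 FeLD: Algorithm Design

### 4.1 Learning the Global Representation via List Decoding

FeLD follows the fixed-point iteration of the unknown layer. It maintains a tuple $\psi$ of features with values in $[-N,N]$, and each stage replaces this tuple by a better one. Fix an even $r\le\min(s,N)$ with $|\kappa_r|\ge1/N$, and set
$$\alpha=\frac1{16N^3},\qquad \gamma=\frac{\alpha}{2N^2},\qquad n_0=\frac{8N^2}{\gamma},\qquad \Gamma=\frac{3N^2}{\sqrt\alpha},\qquad \varepsilon=\frac{\alpha}{16\Gamma}.$$
The tuple will never have more than $n_0$ entries.

**Decoding.** Put $\bar\psi=(\psi,x,1)$, and let $\mu_k=\mathbb E[z_k\bar\psi]$ be the correlation vector of neuron $k$. These vectors need not be identifiable from low-order moments. The server instead computes a list containing an $\varepsilon$-approximation of each of them.

**Fitting.** For every $\hat\mu$ on the list, the server starts from $\theta_1=0$ and runs
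$$\theta_{j+1}=\mathrm{Proj}_{|\theta|\le\Gamma}\Big(\theta_j-\frac{\Gamma}{G\sqrt J}\,\hat g_j\Big),\qquad \hat g_j=\widehat{\mathbb E}\big[\phi(\langle\theta_j,\bar\psi\rangle)\bar\psi\big]-\hat\mu . \tag{2}$$
The estimate $\widehat{\mathbb E}$ has Euclidean error at most $\varepsilon$. The number $G=N^{O(1)}$ is an a priori bound on $|\hat g_j|$, and the number of steps is $J=\lceil(4\Gamma G/\alpha)^2\rceil$.

**Selection.** Most fitted neurons are spurious. The server keeps a small useful subset, using the score
$$\Phi(\psi)=\mathrm{tr}(\Lambda_\psi^{-1}S_\psi),\qquad \Lambda_\psi=\mathbb E[\psi\psi^\top]+\alpha I,\qquad S_\psi=\mathbb E[y_1y_2\,\psi(x_1)\psi(x_2)^\top].$$
Estimating the entries of these matrices to accuracy $N^{-O(1)}$ gives an estimate $\widehat\Phi$ with error at most $\gamma/4$ on all tuples of length at most $n_0+1$.

> **Algorithm 1: Federated List Decoding (FeLD)**
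>
> 1. Let $\psi$ be the empty tuple.
> 2. Repeat $L=\lceil N\log(N/\alpha)\rceil$ times:
>    - (a) Compute the list of Lemma 4.3 for $\bar\psi=(\psi,x,1)$.
>    - (b) Run (2) for all list elements in parallel. Form a pool of all functions $\phi(\langle\theta_j,\bar\psi\rangle)$, $j\le J$, clipped to $[-N,N]$.
>    - (c) Start a new empty tuple. While appending some pool element raises $\widehat\Phi$ by at least $\gamma$, append it. Replace $\psi$ by the result.
> 3. Let the columns of $V$ be the top $m$ eigenvectors of an estimate of $\Lambda_\psi^{-1}S_\psi\Lambda_\psi^{-1}$. Return $u=V^\top\psi$, padded with zeros if necessary.

The output is an explicit network of depth $L$ and width at most $n_0$. Its size is polynomial even when the lists are not.

### 4.2 Personalization for Unseen Clients

We use the following bound [16, Theorem 11.3]. Suppose that a regression function $f$ and the conditional variance of the labels are both bounded by $1$ in absolute value. Let $\hat f$ be the least-squares fit to $n\ge2$ samples over a linear space $\mathcal U$ of dimension at most $m$, clipped to $[-1,1]$. Then
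$$\mathbb E\|\hat f-f\|^2\le 8\min_{g\in\mathcal U}\|g-f\|^2+O(m\log n/n). \tag{3}$$
By (1), a new client that meets these bounds and has an arbitrary head $w$ attains error $8|w|^2/N+O(m\log n/n)$ by regression on $u$.

### 4.3 Convergence Analysis

We measure progress on neuron $k$ by its ridge error
$$R_k(\psi)=\min_v\ \|z_k-\langle v,\psi\rangle\|^2+\alpha|v|^2,\qquad R(\psi)=\max_kR_k(\psi).$$
Taking $v=0$ shows that $R_k\le N^2$. Hence the minimizer $v_k$ satisfies $|v_k|\le N/\sqrt\alpha$. We first construct the list, and then show that each stage contracts $R$.

**Lemma 4.1 (Approximate range).** *Let $\Omega\succeq vv^\top$ have rank at most $m$. Let $\widehat\Omega$ be symmetric with $\|\widehat\Omega-\Omega\|\le\tau$, and let $W$ be the span of its top $m$ eigenvectors, or the whole space if the dimension is smaller. Then $\mathrm{dist}(v,W)^2\le2\tau$.*

*Proof.* By Weyl's inequality, the remaining eigenvalues of $\widehat\Omega$ are at most $\tau$. Every unit vector $e\perp W$ therefore satisfies $\langle e,v\rangle^2\le e^\top\Omega e\le2\tau$. ∎

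The next lemma is a form of the covering theorem of [11]. We include a short proof that follows their recursion.

**Lemma 4.2 (Small covers).** *Let $q\ge2$ be an integer and $0<\epsilon<1$. Put*
$$\eta=\frac{\epsilon}{2(q+2)\sqrt n},\qquad \delta_l=\frac12\Big(\frac{\eta^2}2\Big)^l .$$
*Given a subspace $W\subseteq(\mathbb R^n)^{\otimes l}$ with $\dim W<q^l$, one can compute in time $(nq/\epsilon)^{O(l^2q)}$ a list of points in the unit ball with the following property. Every unit vector $v$ with $\mathrm{dist}(v^{\otimes l},W)\le\delta_l$ is within $\epsilon$ of the list.*

*Proof.* We use induction on $l$. If $l=0$, then $W=\{0\}\subset\mathbb R$ and no $v$ qualifies. For $l\ge1$, start with $F=\mathbb R^n$ and repeat the following pass while $\dim F\ge q$.

**One pass.** Choose a $q$-dimensional subspace $H\subseteq F$, with orthogonal projection $\Pi$. Choose a $\delta_l$-net of its unit sphere of size $(q/\delta_l)^{O(q)}$. Let $W'=(\Pi\otimes I)W$. For a net point $e$, define
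$$T_e\,\xi=\mathrm{Proj}_{W'^\perp}(e\otimes\xi),\qquad \xi\in(\mathbb R^n)^{\otimes(l-1)}.$$
Let $W_e$ be spanned by the right singular vectors of $T_e$ with singular value at most $\eta$. Call $e$ *light* if $\dim W_e<q^{l-1}$, and *heavy* otherwise. For each light $e$, add the list obtained recursively from $W_e$.

We claim that some unit $e'\in H$ satisfies $|\langle e',e\rangle|\le q\eta$ for every heavy $e$. This is clear if the heavy points do not span $H$. Otherwise, choose heavy points forming a basis $Z=(e_1,\dots,e_q)$ of maximal volume. We have $\sum_i\dim W_{e_i}\ge q^l>\dim W'$. Hence there are $\xi_i\in W_{e_i}$ with $\sum_i|\xi_i|^2=1$ and $\sum_ie_i\otimes\xi_i\perp W'$. It follows that
$$\sigma_{\min}(Z)\le\Big|\sum_ie_i\otimes\xi_i\Big|=\Big|\sum_iT_{e_i}\xi_i\Big|\le\sqrt q\,\eta .$$
Take a unit $e'\in H$ with $|Z^\top e'|\le\sqrt q\,\eta$. By maximality and Cramer's rule, every heavy point is $Zc$ for some $c\in[-1,1]^q$. This proves the claim.

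Since $\delta_l\le\eta$, a search through the net finds $e^*$ with $|\langle e^*,e\rangle|\le(q+1)\eta$ for all heavy $e$. The pass ends by replacing $F$ with $F\cap(e^*)^\perp$. After the last pass, add an $\epsilon/2$-net of the unit ball of $F$.

**Correctness.** Let $v$ qualify, and consider one pass. If $|\Pi v|\le\eta$, then $|\langle e^*,v\rangle|\le\eta$. Otherwise, choose a net point $e$ within $\delta_l$ of $\Pi v/|\Pi v|$. The tensor $\Pi v\otimes v^{\otimes(l-1)}$ is within $\delta_l$ of $W'$, so
$$|T_e\,v^{\otimes(l-1)}|\le2\delta_l/\eta,\qquad \mathrm{dist}(v^{\otimes(l-1)},W_e)\le2\delta_l/\eta^2=\delta_{l-1}.$$
If $e$ is light, the recursive call covers $v$. If $e$ is heavy, then $|\langle e^*,v\rangle|\le(q+2)\eta$.

The vectors $e^*$ from different passes are orthonormal. Thus a vector $v$ that no recursive call covers is within $\sqrt n(q+2)\eta=\epsilon/2$ of the final $F$, and the last net covers it.

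**Running time.** The recursion has depth $l$. Each call has at most $n(q/\delta_l)^{O(q)}=(nq/\epsilon)^{O(lq)}$ children, and its own work obeys a bound of the same form. ∎

**Lemma 4.3 (Decoding).** *Suppose that $\psi$ has at most $n_0$ entries. One round of queries with tolerance $N^{-O(r)}$ yields, in time $N^{O(r^2m^{2/r})}$, a list that contains a point within $\varepsilon$ of each $\mu_k$. All list elements have norm $N^{O(1)}$.*

*Proof.* Let $n=N^{O(1)}$ be the length of $\bar\psi$, and put $l=r/2$. Consider the random vector
$$U=\mathbb E[y\bar\psi(x)\mid w]=\sum_kw_k\mu_k .$$
For $j\le r$, conditional independence of the samples gives
$$\mathbb E\,U^{\otimes j}=\mathbb E\big[y_1\bar\psi(x_1)\otimes\dots\otimes y_j\bar\psi(x_j)\big].$$
By Hölder's inequality, each entry of the statistic on the right has second moment at most $(2jN^2)^{2j}$. These moments can therefore be estimated by queries.

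An entry of the $r$-th cumulant tensor of $U$ is a sum of at most $r^r$ products of moments. Each product has total order $r$ and a coefficient of size at most $r!$. Errors in the moments are thus amplified by at most $N^{O(r)}$.

Cumulants add over independent summands, so this tensor equals $\kappa_r\sum_k\sigma_k^r\mu_k^{\otimes r}$. After dividing by $\kappa_r$ and flattening, we can estimate
$$\Omega=\sum_k\sigma_k^{r}\,\mu_k^{\otimes l}(\mu_k^{\otimes l})^\top$$
to any prescribed operator-norm accuracy $\tau'=N^{-O(r)}$. Lemma 4.1 gives a subspace $W$ of dimension at most $m$ such that, whenever $|\mu_k|>\varepsilon$,
$$\mathrm{dist}\big((\mu_k/|\mu_k|)^{\otimes l},W\big)\le\sqrt{2\tau'}\,(N/\varepsilon)^l .$$

Every $|\mu_k|$ is at most $M=N^2\sqrt n$. Apply Lemma 4.2 with $q=\lfloor m^{1/l}\rfloor+1$ and $\epsilon=\varepsilon/(2M)$, choosing $\tau'$ so that the last display is at most $\delta_l$. Multiply each resulting point by every multiple of $\varepsilon/2$ in $[0,M]$. The multiple zero handles the case $|\mu_k|\le\varepsilon$. ∎

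**Lemma 4.4 (Fitting contracts the error).** *For each $k$, the pool contains a function $h$ with*
$$\|h-z_k\|^2\le(1-1/N)R(\psi)+\alpha .$$

*Proof.* Let $p=(Bz+Cx+b)_k$, so that $z_k=\phi(p)$. Define
$$\theta^*=\Big(\sum_iB_{ki}v_i,\ C_k,\ b_k\Big),\qquad p^*=\langle\theta^*,\bar\psi\rangle ,$$
where $C_k$ is row $k$ of $C$. Then $|\theta^*|\le\Gamma$, and the triangle inequality gives
$$\|p-p^*\|\le\sum_i|B_{ki}|\,\|z_i-\langle v_i,\psi\rangle\|\le(1-1/N)\sqrt{R(\psi)}. \tag{4}$$

Consider the run of (2) for a list element within $\varepsilon$ of $\mu_k$. Write $p_j=\langle\theta_j,\bar\psi\rangle$, $h_j=\phi(p_j)$ and $g_j=\mathbb E[(h_j-z_k)\bar\psi]$. Then $|\hat g_j-g_j|\le2\varepsilon$. With step size $\eta=\Gamma/(G\sqrt J)$,
$$|\theta_{j+1}-\theta^*|^2\le|\theta_j-\theta^*|^2-2\eta\langle\hat g_j,\theta_j-\theta^*\rangle+\eta^2G^2 .$$
Summing over $j$ shows that some $j\le J$ satisfies
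$$\langle g_j,\theta_j-\theta^*\rangle\le\Gamma G/\sqrt J+4\varepsilon\Gamma\le\alpha/2 .$$

Because $\phi$ is nondecreasing and 1-Lipschitz, $(h_j-z_k)(p_j-p)\ge(h_j-z_k)^2$ pointwise. Therefore
$$\begin{aligned}
\langle g_j,\theta_j-\theta^*\rangle&=\mathbb E[(h_j-z_k)(p_j-p^*)]\\
&\ge\|h_j-z_k\|^2-\|h_j-z_k\|\,\|p-p^*\|\\
&\ge\tfrac12\big(\|h_j-z_k\|^2-\|p-p^*\|^2\big).
\end{aligned}$$
Together with (4), this proves the bound for $h_j$. Clipping cannot increase the error, since $|z_k|\le N$. ∎

**Lemma 4.5 (Selection).** *Step (c) returns a tuple $\psi'$ of length at most $n_0$. For every $k$ and every $h$ in the pool,*
$$R_k(\psi')\le\|z_k-h\|^2+2\alpha .$$

*Proof.* Let $\Sigma=\mathbb E[ww^\top]\succeq N^{-2}I$. For any tuple $\psi$, put $M_\psi=\mathbb E[\psi z^\top]$ and $P_\psi=M_\psi^\top\Lambda_\psi^{-1}M_\psi$. Then $S_\psi=M_\psi\Sigma M_\psi^\top$ and $\Phi(\psi)=\mathrm{tr}(\Sigma P_\psi)$. Moreover,
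$$w^\top P_\psi w=\|\langle w,z\rangle\|^2-\min_v\big(\|\langle w,z\rangle-\langle v,\psi\rangle\|^2+\alpha|v|^2\big). \tag{5}$$
Hence $0\le\Phi\le\mathbb Ey^2\le4N^2$. Each accepted element raises $\Phi$ by at least $\gamma/2$, so at most $n_0$ elements are accepted.

At termination, appending any $h$ raises $\Phi$ by at most $3\gamma/2$. By (5), the matrix $D=P_{(\psi',h)}-P_{\psi'}$ is positive semidefinite, and $D_{kk}=R_k(\psi')-R_k(\psi',h)$. Thus
$$R_k(\psi')-R_k(\psi',h)\le\mathrm{tr}\,D\le N^2\,\mathrm{tr}(\Sigma D)\le\alpha .$$
Putting coefficient one on $h$ and zero elsewhere gives $R_k(\psi',h)\le\|z_k-h\|^2+\alpha$. ∎

These lemmas give the upper bound.

**Theorem 4.6 (Convergence of FeLD).** *Let Assumptions 3.1 and 3.2 hold. Let $r\le\min(s,N)$ be even with $|\kappa_r|\ge1/N$. Then FeLD achieves (1) in $N^{O(1)}$ rounds, with tolerance $N^{-O(r)}$ and running time*
$$N^{O(r^2m^{2/r})}.$$
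*With probability $0.99$, a total of $N^{O(r)}$ clients suffices. The output has $N^{O(1)}$ parameters.*

*Proof.* By Lemmas 4.4 and 4.5, each stage satisfies
$$R(\psi')\le(1-1/N)R(\psi)+3\alpha .$$
Initially $R\le N^2$. After $L$ stages, $R\le N^2e^{-L/N}+3N\alpha\le1/(4N^2)$. Thus $\|z_k-\langle v_k,\psi\rangle\|\le1/(2N)$ for every $k$.

The vectors $v_k$ are the columns of $\Lambda_\psi^{-1}M_\psi$. The matrix estimated in Step 3 therefore has rank at most $m$ and dominates each $N^{-2}v_kv_k^\top$. By Lemma 4.1, accuracy $N^{-O(1)}$ ensures that
$$|v_k-VV^\top v_k|\le\frac1{2N^2\sqrt{n_0}} .$$
Since $|\psi|\le N\sqrt{n_0}$, we obtain $\|z_k-\langle V^\top v_k,u\rangle\|\le1/N$. Summing the squares over $k$ gives (1).

There are $O(LJ)$ rounds. The number of queries $Q$ and the remaining work are polynomial in $N^r$ and the list size. Finally, $\log Q=N^{O(1)}$, so Section 3.2 gives the number of clients. ∎

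Since $\kappa_2=1$, two samples per client and polynomially many clients always suffice, in time $N^{O(m)}$. Larger clients reduce the time whenever higher cumulants are nonzero. We next show that this fails only for the Gaussian.

**Lemma 4.7 (Cumulants have bounded gaps).** *If $\nu$ is not Gaussian, there is a constant $K$ with the following property. For every sufficiently large $l$, some even $r\in[2l,2l+2K)$ has $|\kappa_r|\ge1$.*

*Proof.* Since $\nu$ is sub-Gaussian, $\mathbb E e^{\zeta\xi}$ is an entire function of $\zeta$ of order at most two. If it had no zeros, Hadamard's factorization theorem would make it the exponential of a quadratic, and $\nu$ would be Gaussian. Let $\zeta_1,\zeta_2,\dots$ be its zeros, with multiplicity. The same theorem gives $\sum_i|\zeta_i|^{-3}<\infty$ and
$$\kappa_j=-(j-1)!\sum_i\zeta_i^{-j}\qquad(j\ge3).$$

Let $\varrho$ be the smallest modulus of a zero. Let $\omega_1,\dots,\omega_K$ be the distinct values of $(\varrho/\zeta_i)^2$ among zeros of that modulus, with multiplicities $c_1,\dots,c_K\ge1$. Then
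$$\kappa_{2j}=-(2j-1)!\,\varrho^{-2j}\Big(\sum_ic_i\omega_i^j+o(1)\Big).$$
The sums for $j=l,\dots,l+K-1$ are obtained by applying a fixed invertible Vandermonde matrix to $(c_i\omega_i^l)_i$. This vector has norm at least one. One of the sums is therefore bounded away from zero, uniformly in $l$. Since $(2j-1)!\varrho^{-2j}\to\infty$, the lemma follows. ∎

**Corollary 4.8 (Non-Gaussian heads).** *Let $\nu$ be non-Gaussian and let $m$ be sufficiently large. If $s\ge\log m$, FeLD succeeds in time $N^{O(\log^2m)}$. If $s\ge c\log m/\log\log m$ for a constant $c>0$, it succeeds in time $N^{(\log m)^{O(1)}}$.*

*Proof.* By Lemma 4.7, there is an even $r$ with $|\kappa_r|\ge1$ that lies below the stated bound on $s$ by at most a constant. Then $m^{2/r}$ is $O(1)$ in the first case and $(\log m)^{O(1)}$ in the second. Apply Theorem 4.6. ∎

## 5 Lower Bounds

### 5.1 The Hard Federation

We use the activation
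$$\phi(t)=\frac t2+\frac{\cos\pi t}{2\pi},$$
a shifted and scaled Snake activation [27]. Its derivative lies in $[0,1]$. At an integer, it is the sum of a linear term and a parity. We choose the weights so that the linear terms reveal nothing.

Throughout this section, $m$ is large in terms of $\nu$. Fix an even $r\ge2$ with $2^{r/2}\le m/2$. Let $d+1$ be the largest power of two with $(d+1)^{r/2}\le m/2$. Then
$$m^{2/r}/4\le d+1\le m/2 .$$
There is an explicit linear code $\mathcal C\subseteq\mathbb F_2^d$ with $|\mathcal C|\le(d+1)^{r/2}$ such that any $r$ or fewer coordinates of a uniform codeword are independent and uniform. This is the dual BCH code [2, 23].

Write $\chi_a(x)=(-1)^{\langle a,x\rangle}$, and let $\oplus$ denote addition modulo two. Inner products are taken over the reals. For a secret $a\in\{0,1\}^d$, let $\mathcal D$ be uniform on $\{0,1\}^d$ and let $B=0$. Use the neurons
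$$z_{c,\pm}(x)=\phi(\pm\langle c\oplus a,x\rangle)=\pm\tfrac12\langle c\oplus a,x\rangle+\tfrac1{2\pi}\chi_c(x)\chi_a(x),\qquad c\in\mathcal C. \tag{6}$$
Any remaining neurons have zero weights and a bias at which $\phi$ vanishes. The coordinates of a head are i.i.d. with law $\nu$.

Put $Y=4sm^4$. If $\max_k|w_k|\le m$, each label lies in $\{-Y,Y\}$ and has mean $\langle w,z(x)\rangle$. Otherwise, the labels are noiseless. Assumptions 3.1 and 3.2 hold for every $N\ge8sm^4$.

Since $\chi_a=\pi(z_{0,+}+z_{0,-})$, a successful output satisfies
$$\min_v\|\chi_a-\langle v,u\rangle\|^2\le2\pi^2/N. \tag{7}$$

### 5.2 Simulating a Client

A *noisy parity example* is a pair $(x^\circ,\zeta)$, where $x^\circ$ is uniform and $\zeta\in\{-1,1\}$ has conditional mean $\chi_a(x^\circ)/2$. Recovering $a$ from such examples is learning parity with noise (LPN) at noise rate $1/4$.

**Lemma 5.1 (One example simulates one client).** *There is a randomized procedure that does not know $a$, takes one noisy parity example, and outputs $s$ labeled samples. Their joint law is within total variation distance $\beta$ of that of a client's dataset, where*
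$$\beta=4^{-m}\ \text{ if } r=r(s,\nu),\qquad \beta=m^{-r/2}\ \text{ in general}.$$
*The procedure uses $\mathrm{poly}(s,m)$ operations and draws from $\nu$.*

*Proof.* **Expanding the density.** Let $v_0(x)=0$ and $v_{d+1}(x)=x$. For $1\le i\le d$, let $v_i(x)=e_i$ be the $i$-th unit vector. Substituting $(c\oplus a)_i=(1-\chi_c(e_i)\chi_a(e_i))/2$ in (6) gives
$$z_k(x)=\sum_{i=0}^{d+1}\lambda_{k,i}(x)\,\chi_a(v_i(x)).$$
The coefficients $\lambda_{k,i}$ do not depend on $a$ and are at most $m$ in absolute value. The terms with $i\le d$ make up the linear part of (6).

A *pattern* $\iota$ consists of a nonempty set $I\subseteq\{1,\dots,s\}$ and an index $\iota_j\in\{0,\dots,d+1\}$ for each $j\in I$. Call it *active* if some $\iota_j$ equals $d+1$. Define
$$g_\iota=\prod_{j\in I}\Big(\frac{\mathrm{sign}(y_j)}Y\sum_kw_k\lambda_{k,\iota_j}(x_j)\Big),\qquad v_\iota=\bigoplus_{j\in I}v_{\iota_j}(x_j).$$

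Let $\mathcal G$ be the event $\max_k|w_k|\le m$. Given $w\in\mathcal G$, the dataset has the following density with respect to the uniform law on $(\{0,1\}^d\times\{\pm Y\})^s$:
$$\prod_{j=1}^s\Big(1+\frac{\mathrm{sign}(y_j)\langle w,z(x_j)\rangle}Y\Big)=1+\sum_\iota g_\iota\,\chi_a(v_\iota). \tag{8}$$
On $\mathcal G$ we have $|g_\iota|\le(4sm)^{-|I|}$.

**The procedure.** Draw $w$, and output anything if $w\notin\mathcal G$. Otherwise, select a pattern $\iota$ with probability $p_\iota=(2sm)^{-|I|}$. Since $d+2\le m$, these probabilities sum to at most $(1+1/(2s))^s-1<1$. With the remaining probability, output a uniform dataset.

If $\iota$ is active, fix $j$ with $\iota_j=d+1$. Draw the other inputs uniformly, and choose $x_j$ so that $v_\iota=x^\circ$. The inputs are then jointly uniform, and $\zeta$ has conditional mean $\chi_a(v_\iota)/2$. If $\iota$ is inactive, draw all inputs uniformly and replace $\zeta$ by $1/2$.

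In both cases, draw the labels with density $1+2\zeta g_\iota/p_\iota$. This is a probability density, because $|g_\iota|\le p_\iota/2$ and $g_\iota$ averages to zero over the labels.

Given $w\in\mathcal G$, the output density equals (8) with $\chi_a(v_\iota)$ replaced by $1$ in the inactive terms. The two densities differ by
$$\Delta=\sum_{\iota\text{ inactive}}g_\iota\,(\chi_a(v_\iota)-1).$$
For every $w$, this expression satisfies $|\Delta|\le2\exp(\max_k|w_k|/(4m))$. By sub-Gaussianity, $\Pr(\mathcal G^c)$ and $\mathbb E_w[\mathbf 1_{\mathcal G^c}|\Delta|]$ are both $e^{-\Omega(m^2)}$. The total variation distance is therefore at most
$$e^{-\Omega(m^2)}+\max_{\text{datasets}}|\mathbb E_w\Delta| . \tag{9}$$

**The inactive terms cancel.** Let
$$\ell_a(x)=\tfrac12\sum_{c\in\mathcal C}(w_{c,+}-w_{c,-})\langle c\oplus a,x\rangle .$$
The inactive patterns on a set $I$ contribute to $\mathbb E_w\Delta$ the amount
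$$\pm Y^{-|I|}\Big(\mathbb E_w\prod_{j\in I}\ell_a(x_j)-\mathbb E_w\prod_{j\in I}\ell_0(x_j)\Big). \tag{10}$$
These moments are determined by the joint cumulants over subsets $I'\subseteq I$. The joint cumulant of $(\ell_a(x_j))_{j\in I'}$, with $i=|I'|$, is
$$\kappa_i\,\frac{1+(-1)^i}{2^i}\sum_{c\in\mathcal C}\ \prod_{j\in I'}\langle c\oplus a,x_j\rangle .$$
It vanishes if $i$ is odd or $\kappa_i=0$. If $i\le r$, it does not depend on $a$, because any $r$ coordinates of $c\oplus a$ are independent and uniform. Hence (10) vanishes for $|I|\le r$.

If $r=r(s,\nu)$, every even cumulant of order in $(r,s]$ is zero. Then (10) vanishes for all $I$, and (9) is at most $4^{-m}$.

For general $r$, choose $K_\nu$ with $(\mathbb E|\xi|^i)^{1/i}\le K_\nu\sqrt i$ for all $i$. By the inequalities of Hölder and Minkowski,
$$|\mathbb E_w\Delta|\le2\sum_{i>r}\binom si m^i\Big(\frac{m^2K_\nu\sqrt i}{Y}\Big)^i\le2\sum_{i>r}\Big(\frac{K_\nu}m\Big)^i .$$
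Since $r\le2\log_2m$, the bound (9) is at most $m^{-r/2}$ for large $m$. ∎

### 5.3 Main Results

**Theorem 5.2 (Unconditional lower bound).** *Let $s\ge2$ and $N\ge8sm^4$, and let $\phi$ be as in Section 5.1. Suppose that a query-based learner succeeds with probability at least $1/2$ on every instance, for all valid answers.*

1. *If $r=r(s,\nu)$ satisfies $m^{2/r}\ge20\log_2m$, its cost is $2^{\Omega(m^{2/r})}$.*
2. *For every $\nu$ and $s$, its cost is $m^{\Omega(\log m/\log\log m)}$.*

*Proof.* Consider the hard federation for an even $r$, and suppose that $\tau\ge4\beta$. Apply a query to the output of Lemma 5.1 and average over the procedure's randomness. The result has the form $F_0(x^\circ)+\zeta F_1(x^\circ)$, where $F_0$ and $F_1$ do not depend on $a$ and $|F_1|\le1$. The true mean of the query is within $2\beta$ of
$$\mathbb EF_0+\tfrac12\mathbb E[F_1\chi_a].$$
Thus $\mathbb EF_0$ is a valid answer unless $|\mathbb E[F_1\chi_a]|>\tau$. By Parseval's identity, this excludes at most $\tau^{-2}$ secrets.

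Fix the learner's randomness and answer every query in this way. The resulting run does not depend on $a$, and it is valid for all but $Q\tau^{-2}$ secrets. Let $\Pi$ be the projection onto the span of its output features. The parities form an orthonormal basis, so $\sum_a\|\Pi\chi_a\|^2\le m$. By (7), success requires $\|\Pi\chi_a\|^2\ge1/2$, which holds for at most $2m$ secrets. Averaging over the secret and the randomness gives
$$Q\tau^{-2}+2m\ge2^{d-1}.$$
Whenever $2^d\ge8m$, we conclude that either $\tau<4\beta$ or $Q\tau^{-2}\ge2^{d-2}$.

For part 1, we have $\beta=4^{-m}$ and $d\ge m^{2/r}/4-1$. For part 2, choose $r=2\lfloor\log m/(2\log\log m)\rfloor$. Then $d=\Omega(\log^2m)$ and $\beta=m^{-r/2}$. In both cases $2^d\ge8m$, and the claimed bounds follow. ∎

The same instances constrain learners that receive the raw datasets. In the next theorem, the running time includes one evaluation of the output, and a draw from $\nu$ counts as one operation.

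**Theorem 5.3 (Reduction from LPN).** *Let $r=r(s,\nu)$ satisfy $2^{r/2}\le m/2$, and let $N=8sm^4$. Suppose that some learner succeeds with probability $0.9$ on every instance in time $T\le2^m$. Then LPN in the dimension $d\ge m^{2/r}/4-1$ of Section 5.1 can be solved with probability at least $1/2$ in time $\mathrm{poly}(T,s,m)$.*

*If $\nu$ is Gaussian, the conclusion holds with $d\ge m/4-1$ and time $\mathrm{poly}(T,m)$, even when $N=m^2$ and the learner may request unlimited samples from each client.*

*Proof.* Simulate the clients by Lemma 5.1. The total variation error is at most $T4^{-m}\le2^{-m}$. Suppose that the learner succeeds. Fit $\zeta$ on the features $u$ by clipped least squares, using $m^2$ fresh parity examples, and call the result $h$. By (3) and (7),
$$\mathbb E\|h-\chi_a/2\|^2=o(1).$$
With probability $1-o(1)$, the sign of $h$ therefore agrees with $\chi_a$ on at least $7/8$ of the inputs. For uniform $x$, the sign of $h(x)h(x\oplus e_i)$ then equals $(-1)^{a_i}$ with probability at least $3/4$. Majority votes recover $a$.

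For Gaussian $\nu$, take $r=2$ and put $\omega_c=w_{c,+}+w_{c,-}$. Keep the neurons (6), but label a fresh parity example $(x,\zeta)$ by
$$y=\ell_a(x)+\frac\zeta\pi\sum_{c\in\mathcal C}\omega_c\chi_c(x).$$
This label has conditional mean $\langle w,z(x)\rangle$. Given $(x,\zeta)$, it is a centered Gaussian of variance at most $m^3$. The assumptions therefore hold with $N=m^2$.

The sum and difference of two i.i.d. Gaussians are independent, so $\ell_a$ is independent of $(\omega_c)$. Moreover, $\ell_a$ is a centered Gaussian linear function whose covariance does not depend on $a$. Replacing $\ell_a$ by $\ell_0$ thus simulates a client exactly, for any number of samples. The recovery step is unchanged. ∎

The algorithm of Blum, Kalai and Wasserman [5] solves LPN in time $2^{O(d/\log d)}$. Under the hypothesis that time $2^{d^{1-o(1)}}$ is necessary, Theorem 5.3 shows that every learner needs time $\exp(m^{2/r-o(1)})$ for fixed $s$.

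**Remark 5.4.** Take $N=m^{O(1)}$ with $N\ge8sm^4$. Theorem 4.6 and part 1 of Theorem 5.2 give the first two rows of the table in Section 1, since $r(s,\nu)=2$ for the Gaussian. Corollary 4.8 and part 2 give the third row. If $s=o(\log m/\log\log m)$, then $m^{2/r}=(\log m)^{\omega(1)}$, and part 1 rules out quasi-polynomial cost. The second sample size in Corollary 4.8 therefore has the optimal order.

## 6 Conclusion

For independently perturbed heads and a fixed number of samples per client, the cost of learning a shared equilibrium representation is set by the highest nonzero even cumulant that those samples expose. Polynomially many clients with two samples each already determine the representation. Larger local datasets reduce the worst-case computation from exponential to quasi-polynomial, unless the perturbations are Gaussian.

The results have three limitations. The lower bounds use noisy labels and an oscillating activation, so ReLU may admit faster algorithms. The upper bound assumes a common input distribution. Finally, FeLD returns a polynomial-size explicit network, and we do not know whether a contractive layer of width $m$ can be recovered in the same time.

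## References

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. 2023. Metalearning with very few samples per task. arXiv:2312.13978.

[2] N. Alon, L. Babai, and A. Itai. 1986. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 7.

[3] S. Bai, J. Z. Kolter, and V. Koltun. 2019. Deep equilibrium models. *NeurIPS*.

[4] K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou. 2022. Multitask learning via shared features: Algorithms and hardness. arXiv:2209.03112.

[5] A. Blum, A. Kalai, and H. Wasserman. 2003. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM* 50.

[6] L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai. 2021. Exploiting shared representations for personalized federated learning. *ICML*.

[7] L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari, and S. Shakkottai. 2023. Provable multi-task representation learning by two-layer ReLU neural networks. arXiv:2307.06887.

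[8] P. Comon. 1994. Independent component analysis, a new concept? *Signal Processing* 36.

[9] A. Daniely. 2026. Deep networks learn deep hierarchical models. arXiv:2601.00455.

[10] I. Diakonikolas, S. Goel, S. Karmalkar, A. Klivans, and M. Soltanolkotabi. 2020. Approximation schemes for ReLU regression. *COLT*.

[11] I. Diakonikolas and D. M. Kane. 2020. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.

[12] I. Diakonikolas, D. M. Kane, and Y. Sun. 2023. SQ lower bounds for learning mixtures of linear classifiers. *NeurIPS*.

[13] J. Duchi, V. Feldman, L. Hu, and K. Talwar. 2022. Subspace recovery from heterogeneous data with non-isotropic noise. *NeurIPS*.

[14] L. El Ghaoui, F. Gu, B. Travacca, A. Askari, and A. Tsai. 2021. Implicit deep learning. *SIAM Journal on Mathematics of Data Science* 3.

[15] V. Feldman and B. Ghazi. 2017. On the power of learning from k-wise queries. *ITCS*.

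[16] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. 2002. *A Distribution-Free Theory of Nonparametric Regression*. Springer.

[17] S. Kakade, A. T. Kalai, V. Kanade, and O. Shamir. 2011. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.

[18] M. Kearns. 1998. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45.

[19] W. Kong, R. Somani, S. Kakade, and S. Oh. 2020. Robust meta-learning for mixed linear regression with small batches. *NeurIPS*.

[20] L. T. Le, T. D. Nguyen, T.-A. Nguyen, C. S. Hong, S. Seneviratne, W. Bao, and N. H. Tran. 2023. Federated deep equilibrium learning: Harnessing compact global representations to enhance personalization. arXiv:2309.15659.

[21] T. Li, S. Hu, A. Beirami, and V. Smith. 2021. Ditto: Fair and robust federated learning through personalization. *ICML*.

[22] Z. Ling, X. Xie, Q. Wang, Z. Zhang, and Z. Lin. 2023. Global convergence of over-parameterized deep equilibrium models. *AISTATS*.

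[23] F. J. MacWilliams and N. J. A. Sloane. 1977. *The Theory of Error-Correcting Codes*. North-Holland.

[24] N. Tripuraneni, C. Jin, and M. I. Jordan. 2021. Provable meta-learning of linear representations. *ICML*.

[25] N. Tripuraneni, M. I. Jordan, and C. Jin. 2020. On the theory of transfer learning: The importance of task diversity. *NeurIPS*.

[26] Z. Wu, Y. Zhang, C. Fang, and Z. Lin. 2024. Separation and bias of deep equilibrium models on expressivity and learning dynamics. *NeurIPS*.

[27] L. Ziyin, T. Hartwig, and M. Ueda. 2020. Neural networks fail to learn periodic functions and how to fix it. *NeurIPS*.
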